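# Antichains of sensors and the worst-case cost of real-time decentralized set-valued state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized set-valued estimator is exact in real time if, at every step, the intersection of its $p$ local state sets equals the monolithic set. Consider machines with $r$ inputs and $s$ outputs in which each input defines a non-deterministic chain. The known decomposition rule gives local $\ell$-complete automata with worst-case growth rate $\log r+(\log s)/p$, up to rounding. This article asks how far that rate can be lowered by causal sensors with memory. For $s\le r$, the optimal worst-case rate is shown to be
$$\log r+\frac{\log s}{p\binom{p-1}{\lfloor p/2\rfloor}}+O_p\big(\sqrt{\log r}\big).$$
In the high-resolution limit $s=\lceil r^\beta\rceil$, $r\to\infty$, the known rule is optimal if and only if $p=2$ or $\beta\ge p-1$. For fixed $r$ and $s$, the excess over $\log r$ can be made exponentially small in $p$.

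## I. Introduction

A set-valued estimator returns all states that are compatible with the measurements. Its $\ell$-complete realization stores one set for each string of length $\ell$, so its size is typically exponential in $\ell$. Decentralization lowers the exponent: $p$ coarse sensors drive $p$ smaller automata, and the resulting sets are intersected.

Following the work [3] on I/S/O machines, Bajcinca, Kouhi, Nenchev and Raisch [1] proved that the intersection is exact if the machine splits into non-deterministic chains and each chain is decomposed separately. We call this the *chain rule*. In input/output terms, every sensor reports the whole input and a share of the output. Bajcinca and Kouhi [2] extended the rule to non-injective machines. Both papers leave the decomposition of least complexity as an open problem.

This article studies that problem in the worst case over machines with $r$ inputs, $s$ outputs and one chain per input. As in [1], each sensor reads the external signal, exactness is required at every step, and the cost is the number of local strings of length $\ell$. In contrast to [1], a sensor may have memory. Let $E_p(r,s)$ be the optimal worst-case growth rate, and put
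$$a=\log r,\qquad b=\log s,\qquad \kappa_p=\max_j\, j\binom pj=p\binom{p-1}{\lfloor p/2\rfloor}.$$
Thus $\kappa_p=2,6,12,30,60,\dots$ for $p=2,3,4,5,6,\dots$, and $\kappa_p\sim2^p\sqrt{p/2\pi}$. The chain rule gives $a+b/p$, up to rounding. The main result is that, for $p\ge2$ and $2\le s\le r$,
$$a+\frac b{\kappa_p}-2p\ \le\ E_p(r,s)\ \le\ a+\frac b{\kappa_p}+O_p(\sqrt a).\tag{1}$$
These bounds match to first order for fixed $p$ and large alphabets. The upper bound uses finite-state sensors that do not depend on the machine, and two further sensors remove its error term. The lower bound holds for all causal sensors. We also determine exactly when the chain rule is optimal at high resolution.

Intersections of local estimates also occur in decentralized diagnosis, see e.g. [4]. The setting differs from data-rate problems with a joint decoder, such as [5], since local messages that jointly determine the signal need not give an exact intersection. Our construction overcomes this with the sphere argument of Behrend [6]. Related uses of that idea are the equality protocols of [7] and the splitting of a squared norm among parties in [8], which goes back to Strassen. We also use Reed–Solomon shares [9], and the lower bound ends with the LYM inequality [10].

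Section II fixes the model. Section III gives the construction and Section IV the lower bounds. Section V combines them and compares the outcome with the chain rule.

Concerning notation, logarithms are natural, time starts at $1$, and time intervals consist of integers. The restriction of a string $w$ to $[\tau,t]$ is $w|_{[\tau,t]}$, and $x_+=\max(x,0)$. Constants in $O_p(\cdot)$ depend only on $p$. Throughout, $p,r,s\ge2$.

## II. Preliminaries

### A. Machines & chains

Let $P=(X,W,\Delta,X)$ be a non-blocking state machine with transition relation $\Delta\subseteq X\times W\times X$, in which every state is initial. Let $W=U\times Y$ with $|U|=r$ and $|Y|=s$, and write $w(t)=(u(t),y(t))$.

A path for $w\in W^t$ is a sequence $\xi_0,\dots,\xi_t$ with $(\xi_{i-1},w(i),\xi_i)\in\Delta$ for all $i$. The string is *feasible* if it has a path. The estimate $\chi(w)$ collects the states $\xi_{t-1}$ of all its paths, and the prediction $\rho(w)$ collects the states $\xi_t$. With $\rho=X$ on the empty string,
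$$\chi(w)=\rho(w|_{[1,t-1]})\cap\chi(w(t)).\tag{2}$$

**Definition 1.** $P$ is a *chain machine* if, for all $\mu\in U$ and $\xi\in X$,

(i) all transitions with input $\mu$ that leave $\xi$ have the same output;

(ii) all transitions with input $\mu$ that enter $\xi$ have the same source.

This says that each set $\{\mu\}\times Y$ carries a non-deterministic chain in the sense of [1]. Any machine that decomposes into $r$ chains of at most $s$ symbols takes this form after renaming and adding unused symbols.

Applying (ii) and (i) alternately, backwards in time, gives the following property.

**(B)** If $\rho(w)\cap\rho(w')\ne\emptyset$ and the last $n$ inputs of $w$ and $w'$ agree, then so do their last $n$ outputs.

### B. Sensors & local estimates

A *causal sensor* is a map $\mathcal A_k$ from nonempty strings over $W$ to a finite set $V_k$. It produces the local signal $v_k(t)=\mathcal A_k(w|_{[1,t]})$. The aggregation functions of [1] are the sensors that depend only on $w(t)$.

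Write $w'\sim_k w$ if the two strings have the same length and produce the same local string. The local state sets are
$$\rho_k(w)=\bigcup_{w'\sim_kw}\rho(w'),\qquad \chi_k(w)=\bigcup_{w'\sim_kw}\chi(w').$$

**Definition 2.** A scheme of $p$ causal sensors is *exact* if $\bigcap_k\rho_k(w)=\rho(w)$ and $\bigcap_k\chi_k(w)=\chi(w)$ for every feasible string $w$.

The inclusions $\supseteq$ always hold.

### C. Space complexity

Let $N_k(\ell)$ be the number of strings $v_k|_{[\tau+1,\tau+\ell]}$, over all $\tau\ge0$ and all feasible $w$. These strings are the states of depth $\ell$ in the $k$-th $\ell$-complete automaton. Since $N_k$ is submultiplicative, the *growth rate*
$$h=\max_k\lim_{\ell\to\infty}\frac1\ell\log N_k(\ell)$$
exists. Define $E_p(r,s)=\sup_P\inf h$, where $P$ ranges over chain machines and the infimum is over exact schemes for $P$.

The chain rule achieves $h\le a+\log\lceil s^{1/p}\rceil$. If all strings are feasible, it cannot go below $a+b/p$. Indeed, within each chain the $p$ local alphabet sizes have product at least $s$, so $\sum_k|V_k|\ge prs^{1/p}$.

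## III. Decentralized computation scheme

Fix integers $1\le c<j\le p$, and subsets $T_0,\dots,T_{K-1}$ of $\{1,\dots,p\}$ with
$$|T_i|=j,\qquad |T_i\setminus T_{i'}|\ge c\quad(i\ne i').\tag{3}$$
The *team* $T(t)=T_{t\bmod K}$ is responsible for the prediction at time $t$. A sensor outside the team delays the input by one step and adds the next output to it. In this way outputs are transmitted at almost no cost. Each team misses one output per period, and a single parity sum supplies the missing output for all teams.

### A. Signal space decomposition

Put $b_1=\min(b,ca)$, $b_0=b-b_1$, $d=\lceil\sqrt{a+b}\rceil$, and
$$B=\lceil e^{a/(jd)}\rceil,\qquad B_1=\lceil e^{b_1/(cjd)}\rceil\le B,\qquad B_0=\lceil e^{b_0/(jd)}\rceil.$$
Encode $u(t)$ injectively as a $j\times d$ integer matrix $\mathbf u(t)$ with entries in $[0,B)$. Encode $y(t)$ injectively as a tuple of $j\times d$ integer matrices $\mathbf y_0(t),\dots,\mathbf y_c(t)$. The first has entries in $[0,B_0)$ and the others have entries in $[0,B_1)$. All matrices are zero for $t\le0$.

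Let $g_k=(1,k,\dots,k^{j-1})$. Any $j$ of these row vectors are linearly independent. At time $t$, sensor $k$ sends:

1. $\mathbf u(t)$, if $k\in T(t)$;
2. $\mathbf u(t-1)+\sum_{l=1}^ck^l\mathbf y_l(t)$, if $k\notin T(t-1)$;
3. $g_k\mathbf y_0(t)$;
4. $g_k\sum_{i=t-K+1}^t\mathbf y_l(i)$ for $l=1,\dots,c$, if $K$ divides $t$;
5. the phase $t\bmod K$, and the Gram matrix of all rows of all encoding matrices of the times $t-2K,\dots,t$.

The growth rate is at most the logarithm of the number of possible messages, averaged over a period. Items 1 and 2 together occur $K$ times per period and have entries below $(c+1)p^cB$. They therefore cost $a+O_p(d)$ per step. Item 3 costs $b_0/j+O_p(d)$, and item 4 costs $b_1/(jK)+O_p(d)$. Item 5 consists of the phase and $O_p(1)$ integers in $[0,d\max(B,B_0)^2]$, so it costs $O_p(d)$. Hence
$$h\le a+\frac{b_1}{jK}+\frac{b_0}j+O_p\big(\sqrt{a+b}\big).\tag{4}$$

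### B. Recovery of the exact state sets

The Gram matrices turn linear decodability into exactness of the intersection.

**Proposition 1.** Let $R$ and $R_k$, $k\in T$, be real matrices of equal size with $R_kR_k^\top=RR^\top$. Let $f_k$ be row vectors with $f_kR_k=f_kR$, and put $f=\sum_kf_k$. If $fR_k$ is the same vector $z$ for all $k\in T$, then $z=fR$.

*Proof.* Equality of the Gram matrices gives $\|z\|=\|fR\|$, and also
$$\langle z,fR\rangle=\sum_k\langle fR_k,f_kR_k\rangle=\sum_k\langle fR,f_kR\rangle=\|fR\|^2.$$
Hence $\|z-fR\|^2=0$. ∎

**Proposition 2.** Let $w\in W^t$ and $T=T(t)$, and let $w^k\sim_kw$ for $k\in T$. If the strings $w^k$ have a common output at a time $i\le t$, then that output is $y(i)$.

*Proof.* Put $t'=\min(t,i+K)$. We first show that each row of each $\mathbf y_l(i)$ is a linear combination of rows sent by $T$ up to time $t'$, with coefficients independent of $w$. For $l=0$ this follows from item 3. For $l\ge1$ there are two cases.

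Suppose that $T(i-1)\ne T$, and consider the polynomial $\mathbf u(i-1)+\sum_{l=1}^cx^l\mathbf y_l(i)$. Each $k\in T\setminus T(i-1)$ has sent its value at $x=k$. Each other member of $T$ has sent its value at $x=0$, where $\mathbf u(0)=0$ counts as sent. By (3) and $j>c$, there are at least $c+1$ distinct nodes. Interpolation gives all coefficients.

Suppose that $T(i-1)=T$. Then $t\equiv i-1\pmod K$, so $t\ge i+K-1$. The period $[q-K+1,q]$ that contains $i$, where $K$ divides $q$, has therefore ended by time $t'$. All other times of this period fall under the first case. Subtracting their contributions from item 4 leaves $g_k\mathbf y_l(i)$ for all $k\in T$, and these rows determine $\mathbf y_l(i)$ linearly.

Only matrices of the times $i-K,\dots,t'$ were involved, and item 5 at time $t'$ covers them all. Stack their rows into $R$ for the string $w$, and into $R_k$ for $w^k$. Let $f$ select a row of $\mathbf y_l(i)$, and let $f_k$ be the part of the above linear combination that is due to sensor $k$. Since $w^k\sim_kw$, the hypotheses of Proposition 1 hold, and the claim follows row by row. ∎

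Now let $w\in W^t$ and $\xi\in\bigcap_k\rho_k(w)$. For $k\in T(t)$, choose $w^k\sim_kw$ with $\xi\in\rho(w^k)$. Suppose that all $w^k$ agree with $w$ after time $i$, which is trivially true for $i=t$.

Each $w^k$ then has input $u(i)$ at time $i$. If $k\in T(i)$, this follows from item 1. Otherwise $i<t$, and it follows from item 2 at time $i+1$, because the outputs at that time already agree. By (B), the strings $w^k$ have a common output at time $i$. By Proposition 2, it is $y(i)$. Backward induction gives $w^k=w$, so $\xi\in\rho(w)$.

Next let $\xi\in\bigcap_k\chi_k(w)$, and choose $w^k\sim_kw$ with $\xi\in\chi(w^k)$ for every $k$. Causality, (2) and exactness of the predictions give $\xi\in\rho(w|_{[1,t-1]})$. For $k\in T(t)$, the last input of $w^k$ is $u(t)$. By (i), these strings have a common last output, and by Proposition 2 it is $y(t)$. Hence $\xi\in\chi(w(t))$, and (2) gives $\xi\in\chi(w)$. The scheme is exact.

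### C. Fixed signal spaces

For small alphabets the error term in (4) dominates. Coding long blocks removes it, but leaves the most recent outputs uncovered. We cover them with $c+1$ additional sensors, called *relays*.

Assume $b\le ca$. Group time into blocks of $L$ steps, and blocks into epochs $q=1,2,\dots$ of $H$ blocks. Encode block $n$ of epoch $q$ as above, with $La,Lb$ in place of $a,b$. This gives matrices $\mathbf u(q,n)$ and $\mathbf y_l(q,n)$ for $1\le l\le c$.

All sensors send the phase modulo $KHL$. During epoch $q$, relay number $q\bmod(c+1)$ sends $w(t)$ at every step, and the members of $T(q)$ send $u(t)$. At the last step of the epoch, each of the $p$ main sensors also sends:

- $\mathbf u(q,H)$ and $\mathbf u(q,n-1)+\sum_lk^l\mathbf y_l(q,n)$ for $2\le n\le H$, if $k\notin T(q)$;
- the outputs of the first block;
- $g_k\sum_{q'=q-K+1}^q\mathbf y_l(q',n)$ for all $l$ and $n$, if $K$ divides $q$;
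- the Gram matrix of all rows of the last $K$ epochs.

A relay has rate at most $(a+b)/(c+1)\le a$. By the count in Section III-A, a main sensor has rate at most $a+b/(jK)+b/H+O(L^{-1/2})$ for fixed $p,r,s,H$.

To check exactness, let $t$ lie in epoch $q$, put $T=T(q)$, and let $\xi\in\rho(w^k)$ with $w^k\sim_kw$ for all sensors. The string of the active relay equals $w$ on the current epoch. By (B), so do the strings $w^k$, $k\in T$.

Continue backwards, one block at a time. As before, the inputs of the block agree with those of $w$, and (B) makes its outputs common to the strings $w^k$, $k\in T$. Suppose the block lies in epoch $q'<q$.

- If $T(q')\ne T$, its outputs were sent directly or are obtained by interpolation.
- If $T(q')=T$, then $q'\le q-K$. The period containing $q'$ has ended, and its parity sums give the outputs.

In both cases the required Gram matrix has been sent, so Proposition 1 identifies the common outputs with those of $w$. Hence $\xi\in\rho(w)$. Exactness of $\chi$ follows from (2), because the active relay reports $w(t)$.

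Letting $L\to\infty$ and then $H\to\infty$ completes the proof of the first main statement.

**Theorem 1.** Let $1\le c<j\le p$, and let $K$ sets satisfy (3). Then
$$E_p(r,s)\le a+\frac{\min(b,ca)}{jK}+\frac{(b-ca)_+}j+O_p\big(\sqrt{a+b}\big).\tag{5}$$
If $b\le ca$, then also
$$E_{p+c+1}(r,s)\le a+\frac b{jK}.\tag{6}$$
Both bounds come from finite-state schemes that are exact for all chain machines over $U\times Y$.

Taking $c=1$ and all sets of size $j=\lfloor p/2\rfloor+1$ gives $jK=\kappa_p$. This yields the upper bound in (1).

For general $c$, a $j$-set $T$ has at most $p^{2c-2}$ sets $S$ of size $j$ with $|T\setminus S|<c$. Greedy selection therefore gives $K\ge\binom pj/p^{2c-2}$. Applying (6) with $p-c-1$ main sensors, we obtain the following.

**Corollary 1.** Let $c=\lceil b/a\rceil$ and $p\ge3c+1$. Then
$$E_p(r,s)\le a+\frac{b\,p^{2c-2}}{\kappa_{p-c-1}}.$$
In particular, $E_p(r,s)\le a+b/\kappa_{p-2}$ for $s\le r$ and $p\ge4$.

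*Example 1.* Let $p=3$, $s\le r$ and $c=1$, with $T_0=\{1,2\}$, $T_1=\{2,3\}$ and $T_2=\{1,3\}$. Write $\mathbf y=\mathbf y_1$ and $\sigma=\mathbf y(1)+\mathbf y(2)+\mathbf y(3)$. Apart from item 5, the first period of the scheme in Section III-A reads:

| | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|
| Sensor 1 | – | $\mathbf u(1)+\mathbf y(2),\ \mathbf u(2)$ | $\mathbf u(3),\ g_1\sigma$ |
| Sensor 2 | $\mathbf u(1)$ | – | $\mathbf u(2)+2\mathbf y(3),\ \mathbf u(3),\ g_2\sigma$ |
| Sensor 3 | $\mathbf u(0)+3\mathbf y(1),\ \mathbf u(1)$ | $\mathbf u(2)$ | $g_3\sigma$ |

At $t=3$, the team $\{1,2\}$ obtains $\mathbf y(2)$ and $\mathbf y(3)$ from the delayed inputs, and then $\mathbf y(1)$ from $\sigma$. Each sensor pays for half an output in three steps. To first order this costs $b/6$, against $b/3$ for the chain rule. ∎

## IV. Limits of decentralized estimation

### A. A worst-case machine

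Call two strings of equal length *compatible* if they are equal, or if they have different inputs at the last time at which they differ. We construct a machine in which any $p$ pairwise compatible strings form the set of histories of some state.

Let $m=rs$, and identify $W$ with the nonzero digits in base $m+1$. The leading digit of $x\in[0,1)$ is $\lambda(x)=\lfloor(m+1)x\rfloor$. The machine $P^*$ has state space $[0,1)^p\times Y$. It has a transition from $(x,\eta)$ to $(x',\eta')$ with symbol $\omega=(\mu,\nu)$ exactly when:

- $\nu=\eta$;
- some $\lambda(x'_k)$ equals $\omega$, and none equals $(\mu,\nu')$ with $\nu'\ne\nu$;
- $x_k=(m+1)x'_k-\omega$ if $\lambda(x_k')=\omega$, and $x_k=0$ otherwise.

The source determines the output, and the target and the input determine the source. Every input is enabled at every state, by taking $x'_k=(\omega+x_k)/(m+1)$. Thus $P^*$ is a hybrid chain machine with a piecewise affine transition relation.

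**Proposition 3.** For pairwise compatible $w^1,\dots,w^p\in W^t$, there is a state $\xi$ of $P^*$ with
$$\{w\in W^t:\xi\in\rho(w)\}=\{w^1,\dots,w^p\}.$$

*Proof.* Let $x_k$ have the digits $w^k(t),\dots,w^k(1)$, and choose $\eta$ arbitrarily. Follow a string $w$ backwards from $\xi=(x,\eta)$. After undoing $w(t),\dots,w(i+1)$, coordinate $k$ holds the remaining digits of $w^k$ if $w^k$ agrees with $w$ after time $i$. Otherwise it is zero.

By compatibility, two of the agreeing strings with the same input at time $i$ also have the same output there. Hence $w(i)$ can be undone exactly when one of them has the symbol $w(i)$ at time $i$. ∎

In particular, all strings are feasible. For the rest of this section, fix an exact scheme for $P^*$ with growth rate $h$. Proposition 3 implies:

**(E)** There are no pairwise compatible strings $w^1,\dots,w^p$ with $w^k\sim_kw$ and $w^k\ne w$ for all $k$.

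For instance, the $r^\ell$ strings of length $\ell$ with a given constant output are pairwise compatible. By (E), each of them is separated from all the others by some sensor. Hence $\sum_kN_k(\ell)\ge r^\ell$, and $h\ge a$.

### B. Alert sensors

An arbitrary scheme has no prescribed teams. We define a substitute, which may depend on the signal.

**Definition 3.** Let $w\in W^t$. A pair $(i,\mu)$ with $1\le i\le t$ and $\mu\ne u(i)$ is an *exit* of sensor $k$ if some $w'\sim_kw$ agrees with $w$ after time $i$ and has input $\mu$ at time $i$. The *alert set* $S_D(t)$ consists of the sensors that have fewer than $p$ exits with $i>t-D$.

For a longer string, $S_D(t)$ refers to its prefix of length $t$. Decreasing $D$ can only enlarge the alert set.

**Proposition 4.** Let $w,w'\in W^t$ agree after time $t-D$. If $w'\sim_kw$ for every $k$ in the alert set $S_D(t)$ of $w$, then $w'=w$. In particular, $S_D(t)\ne\emptyset$ for $t>D$.

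*Proof.* Suppose that $w'\ne w$, and put $w^k=w'$ for each alert sensor. Every other sensor has at least $p$ exits after time $t-D$. Assign distinct such exits to these sensors, and let $w^k$ witness the exit assigned to $k$.

Witnesses of distinct exits are compatible with each other and with $w'$. None of the $p$ strings equals $w$, which contradicts (E). The last assertion follows by changing only $w(1)$. ∎

Next we bound the number of outputs for which an alert set can account. Consider a window $(\tau,t]$ and a set $M\subseteq(\tau,t]$ of *marked* times. A time $i$ in the window is *settled* for sensor $k$ if there is $q\in[i,t]$ with
$$q<i+D,\qquad k\in S_D(q),\qquad M\cap(i,q]=\emptyset.$$
Let $o_k$ be the number of times in the window that are not settled for $k$.

Fix $h'>h$ and $C\ge1$ such that $N_k(\ell)\le Ce^{h'\ell}$ for all $k$ and $\ell$. Put $\gamma=h'-a+2p$, which is positive.

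**Proposition 5.** For every $N$ there is a string $w\in W^N$ such that, with $\Lambda=\log(2CN^3)$,
$$b\,(|M|-D)\le\sum_{k\in S_D(t)}\big(\gamma(t-\tau)+a\,o_k+\Lambda\big)\tag{7}$$
whenever $0\le\tau<t\le N$, $1\le D<t$ and $M\subseteq(\tau,t]$.

*Proof.* Choose $w$ uniformly at random. Fix $\tau,t,D$, condition on $w|_{[1,\tau]}$, and put $\ell=t-\tau$. There are at most $2^{(p+1)\ell}$ choices of $M$ and of the sequence $S_D(\tau+1),\dots,S_D(t)$. Each choice determines both sides of (7).

Fix a choice that violates (7), and let $\mathcal W\subseteq W^\ell$ be the set of continuations that produce this sequence. We may assume $\mathcal W\ne\emptyset$. Write $T=S_D(t)$ and $j=|T|\ge1$.

Split a continuation into its marked outputs and the remaining data $z$. There are $r^\ell s^{\ell-|M|}$ values of $z$. Let $m_k(z)$ be the number of local strings of sensor $k$ produced by members of $\mathcal W$ with data $z$.

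Given such a local string and the unmarked outputs, enumerate the possible inputs backwards from time $t$. An unsettled time allows at most $r$ choices. At a settled time $i$ with witness $q$, we already know $v_k|_{[1,q]}$ and all symbols in $(i,q]$. These data determine the set consisting of $u(i)$ and the exits at position $i$ of $w|_{[1,q]}$. Since $k\in S_D(q)$ and $i>q-D$, at most $p$ choices remain. Therefore
$$\mathbb E_z\,m_k(z)\le N_k(\ell)\,p^\ell\,r^{o_k-\ell}.$$

Let $\varphi(z)$ be the fraction of marked outputs that complete $z$ to a member of $\mathcal W$. By Proposition 4, such a member is determined by $z$, its last $D$ outputs and the local strings of $T$. Thus
$$\varphi(z)\le s^{D-|M|}\prod_{k\in T}m_k(z).$$
Since $\varphi\le\varphi^{1/j}$, Hölder's inequality gives
$$\Pr(\mathcal W)\le\Big(s^{D-|M|}\prod_{k\in T}\mathbb E_z\,m_k(z)\Big)^{1/j}\le Ce^{-\Lambda}\,(pe^{-2p})^\ell.$$
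The last step uses the violation of (7).

Finally, $p\,2^{p+1}\le e^{2p}$. Sum over the choices, average over the prefix, and sum over the at most $N^3$ triples $(\tau,t,D)$. The probability of any violation is at most $N^3Ce^{-\Lambda}=1/2$. ∎

### C. Recurrent antichains

The alert sets need not be periodic or stationary. A finite form of the classical uniform recurrence argument supplies the regularity that we need.

**Proposition 6.** Let $J\ge3$, $N=J^{2^p+1}n_0$ and $w\in W^N$. There is an interval $I\subseteq[1,N]$ made of $J$ consecutive parts of equal length $n\ge n_0$, and an antichain $\mathcal F$ of nonempty sets of sensors, such that for $D=2n$:

(a) for every $i\in I$, the set $S_D(i)$ contains a member of $\mathcal F$;

(b) every $T\in\mathcal F$ equals $S_D(i)$ for some $i$ in each part.

*Proof.* For an interval $I$, put $D(I)=2|I|/J$. Let $\mathcal U(I)$ be the family of all sets of sensors that contain $S_{D(I)}(i)$ for some $i\in I$.

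If $I'$ is one of the $J$ parts of $I$, then $\mathcal U(I')\subseteq\mathcal U(I)$, because both the interval and the depth decrease. Start from $[1,N]$, and pass to a part whenever this inclusion is strict. The process stops after fewer than $2^p$ steps.

Let $\mathcal F$ consist of the minimal members of $\mathcal U(I)$ for the final interval $I$. Then (a) holds. For $T\in\mathcal F$ and any part $I'$, there is $i\in I'$ with $S_D(i)\subseteq S_{D(I')}(i)\subseteq T$. Minimality gives $S_D(i)=T$, which is (b). In the last part we have $i>D$, so $T\ne\emptyset$ by Proposition 4. ∎

Apply Proposition 6 to the string of Proposition 5. For each $T\in\mathcal F$, choose $\tau$ in the first part and $t$ in the last part with $S_D(\tau)=S_D(t)=T$. We use (7) with two markings. In both cases we let $n_0\to\infty$, so that $\Lambda/n\to0$, then $J\to\infty$, and finally $h'\downarrow h$.

*First marking.* Put
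$$Q_T=\{q\in[\tau,t]:T\subseteq S_D(q)\},\qquad M_T=\{q+1:q\in Q_T,\ q<t\}.$$
For $i\in(\tau,t]$, let $q$ be the first element of $Q_T$ with $q\ge i$. By (b), $q<i+D$, and no time in $(i,q]$ is marked. Hence $o_k=0$ for all $k\in T$, and (7) gives
$$b\,(|M_T|-2n)\le|T|\,(\gamma Jn+\Lambda).$$
By (a), every time in the $J-2$ inner parts belongs to some $Q_T$. Therefore $\sum_T|M_T|\ge(J-2)n$.

The LYM inequality [10] states that $\sum_{T\in\mathcal F}\binom p{|T|}^{-1}\le1$ for every antichain $\mathcal F$ of subsets of a $p$-element set. It implies $\sum_{T\in\mathcal F}|T|\le\kappa_p$. Summing over $\mathcal F$, we get
$$b\,(J-2-2^{p+1})\le\kappa_p\,(\gamma J+\Lambda/n).$$
In the limit, $\gamma\ge b/\kappa_p$.

*Second marking.* Mark the whole window. Each time $i$ with $k\in S_D(i)$ is still settled for $k$, with witness $q=i$.

Assign to each $i\in I$ a member $T^*(i)\subseteq S_D(i)$ of $\mathcal F$. Let $\pi_k$ be the fraction of times $i\in I$ with $k\in T^*(i)$, and put $F=\sum_k\pi_k\ge1$. Then $o_k\le(1-\pi_k)Jn$. With $\varepsilon=4b/J+p\Lambda/(Jn)$, inequality (7) gives
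$$b-\varepsilon\le\sum_{k\in T}\big(\gamma+a(1-\pi_k)\big)\qquad(T\in\mathcal F).$$
Average this over $T=T^*(i)$, $i\in I$. Using $\sum_k\pi_k^2\ge F^2/p$ and dividing by $F$, we obtain
$$\gamma+\varepsilon\ \ge\ \frac bF+\frac{aF}p-a\ =\ \frac bp+\Big(1-\frac Fp\Big)\Big(\frac bF-a\Big).$$
The middle expression is at least $2\sqrt{ab/p}-a$. Moreover, an antichain that contains the full set has no other member, so either $F=p$ or $F\le p-1$. If $b\ge(p-1)a$, the last expression is therefore at least $b/p$.

This proves the second main statement.

**Theorem 2.** Every exact scheme of $p$ causal sensors for $P^*$ has $h\ge a$ and satisfies
$$h\ge a+b/\kappa_p-2p,\tag{8}$$
$$h\ge2\sqrt{ab/p}-2p,\tag{9}$$
$$h\ge a+b/p-2p\qquad\text{if }s\ge r^{p-1}.\tag{10}$$
The same bounds therefore hold for $E_p(r,s)$.

Inequality (8) completes the proof of (1).

## V. Consequences for $\ell$-complete approximation

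### A. Finite windows

The argument of Section III-B at time $i$ uses only local symbols from time $i-K$ on. It depends on absolute time only through the phase, which is part of each symbol.

Let each local automaton keep its last $\ell+K$ symbols. Attach to each such state the union of $\rho(w')$ over all $w'$ whose local string ends with these symbols. The same argument shows that the intersection of the attached sets lies between $\rho(w)$ and $\rho(w|_{[t-\ell+1,t]})$. It is thus at least as accurate as the monolithic prediction of depth $\ell$.

For Section III-C, replace $K$ by $KHL$. In both cases the additional depth does not affect the growth rate.

### B. Complexity at high resolution

For $\beta>0$, define
$$e_p(\beta)=\limsup_{r\to\infty}\frac{E_p(r,\lceil r^\beta\rceil)}{\log r}.$$
On this scale the chain rule has the value $1+\beta/p$.

**Corollary 2.**

(a) If $\beta\le1$, then $e_p(\beta)=1+\beta/\kappa_p$.

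(b) $e_p(\beta)=1+\beta/p$ if and only if $p=2$ or $\beta\ge p-1$.

(c) For fixed $x>0$,
$$\lim_{p\to\infty}e_p(xp)=\begin{cases}1,&x\le1/4,\\2\sqrt x,&1/4\le x\le1,\\1+x,&x\ge1.\end{cases}$$

*Proof.* Part (a) follows from (1).

In (b), sufficiency follows from (8) with $\kappa_2=2$, and from (10). For necessity, let $p\ge3$ and $\beta<p-1$. Apply (5) with $c=1$, $j=p-1$ and $K=p$. This gives
$$e_p(\beta)\le1+\frac{\min(\beta,1)}{p(p-1)}+\frac{(\beta-1)_+}{p-1}<1+\frac\beta p.$$

In (c), the case $x\ge1$ follows from (b). For $x<1$, the lower bounds are $h\ge a$ and (9). For the upper bound, put
$$\alpha=\max(1/2,\sqrt x),\qquad j=\lfloor\alpha p\rfloor,\qquad c=\lfloor\alpha(1-\alpha)p-p^{2/3}\rfloor.$$
Fix $K$, and choose $K$ independent uniformly random $j$-sets. Each pairwise difference has mean size $\alpha(1-\alpha)p+O(1)$ and variance at most $p$. By Chebyshev's inequality, (3) holds with positive probability for large $p$. Then (5) gives
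$$\limsup_{p\to\infty}e_p(xp)\le1+\frac1K+\frac{\big(x-\alpha(1-\alpha)\big)_+}{\alpha}=\max(1,2\sqrt x)+\frac1K.$$
Let $K\to\infty$. ∎

### C. Numerical example

The two-tank example of [1] has $r=s=9$. The table lists worst-case growth factors $e^h$ for these alphabets, rounded to two decimals. The monolithic factor is $81$, and no number of sensors can bring the worst case below $9$.

| $p$ | 6 | 8 | 10 |
|---|---|---|---|
| Chain rule (lower bound) | 12.98 | 11.84 | 11.21 |
| Corollary 1 (upper bound) | 10.81 | 9.34 | 9.07 |

These figures are asymptotic in $\ell$ and concern all chain machines over these alphabets. They are not counts of reachable states for the tank model.

## VI. Conclusions

The worst-case growth rate of exact real-time estimation by causal sensors with memory has been determined to first order, for fixed $p$ and large alphabets with $s\le r$ or $s\ge r^{p-1}$. In the first range, the divisor $p$ of the chain rule improves to $\kappa_p$ and no further. The construction rotates through an antichain of teams, and the lower bound finds a recurrent antichain in every exact scheme for $P^*$. In the second range, and for two sensors, memory gives no first-order gain over the chain rule.

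Several questions remain open. The exact value of $e_p(\beta)$ is not determined for $1<\beta<p-1$. For fixed alphabets, Corollary 1 makes the excess over $\log r$ exponentially small in $p$, but the term $2p$ in (8) prevents a matching lower bound. Finally, the cost studied here counts automaton states. The stored sets need not be convex, and the cost of describing them is a separate problem.
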